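# Beyond Maximum Likelihood: The Minimax Rate of Alignment as Distribution Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun et al. model alignment as learning a target language model from $n$ pairwise preferences, and prove $O(1/n)$ forward KL guarantees for three objectives. Their bounds hide a factor $e^{8R+4\gamma R}$, where $R$ bounds the centered log-probabilities and $\gamma$, usually small, is the exponent of the preference model. They leave its improvement open. Under the same assumptions, we determine the minimax rate up to universal constants at every sample size. We first show that the exact worst-case factor for their three objectives is $e^{2R+2\gamma R}/(1+R)^2$. We then add a disagreement penalty to the reverse KL objective and reduce the factor to $e^{2\gamma R}$, for forward and reverse KL simultaneously. The new estimator does not need to know $R$ or the coverage coefficient. Finally, we prove matching lower bounds for all estimators.

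## 1 Introduction

Alignment adapts a language model (LM) to human judgments, which usually arrive as comparisons between two responses to one prompt. Reinforcement learning from human feedback (RLHF) fits a reward model to the comparisons and then optimizes it [2], while direct preference optimization fits the LM itself [3]. Yun et al. [1] analyze both styles in one framework. They posit a target LM $\pi^*$ that generates labels through the Bradley–Terry model [4]

$$
\mathbb P(a\succ b\mid x)=\frac{\pi^*(a\mid x)^\gamma}{\pi^*(a\mid x)^\gamma+\pi^*(b\mid x)^\gamma}. \tag{1}
$$

From (1) they derive preference maximum likelihood estimation (PMLE), preference distillation and reverse KL minimization (RKL). Their strongest theorem concerns RKL with a policy class $\Pi$ and a reward class $\mathcal R$. With the constants from its proof restored, it reads

$$
\mathrm{KL}(\pi^*\Vert\hat\pi)\lesssim e^{4R}\,\frac{\ln(|\Pi|/\delta)}{n}+e^{8R+4\gamma R}\,\frac{C_{\mathcal R}}{\gamma^2}\cdot\frac{\ln(|\mathcal R|/\delta)}{n}, \tag{2}
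$$

where $C_{\mathcal R}$ is a generalized coverage coefficient.

The exponents in (2) live on different scales. The product $\gamma R$ bounds the reward, and so measures how decisive a label can be. The number $R$ bounds the centered log-probability of an entire response. The LM experiments in [1] use $\gamma$ between $0.005$ and $0.1$, so $e^{8R}$ is by far the larger factor.

Later work does not settle whether this factor is needed. Kim et al. [5] give a lower bound of order coverage divided by $n$. For KL-regularized bandits, Zhao et al. [6] avoid the analogous exponential, but they bound the reverse KL and use a larger, pointwise coverage coefficient. Ji et al. [7] obtain nearly matching bounds for tabular problems with observed rewards. Appendix A discusses related work. We ask:

> *Under the assumptions of [1] alone, how accurately can the target LM be learned, and do the existing objectives reach that accuracy?*

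**Table 1.** The factor multiplying $C\ln(|\Pi|/\delta)/(\gamma^2n)$ for a single class with coverage at most $C$, when $C,R\ge1$ and $n$ is large.

| Estimator | KL direction | Factor | Result |
|---|---|---|---|
| PMLE, distillation, RKL | forward | $O(e^{8R+4\gamma R})$ | [1] |
| PMLE, distillation, RKL (Sec. 3) | forward | $\Theta(e^{2R+2\gamma R}/R^2)$ | Thm. 4 |
| **Cautious RKL** (Sec. 4) | both | $O(e^{2\gamma R})$ | Thm. 5 |
| Any estimator (Sec. 5) | either | $\Omega(e^{2\gamma R})$ | Thm. 8 |

**Our contributions.**

- **Exact rate of the existing objectives** (Section 3). We sharpen the guarantees of all three estimators and prove a matching lower bound. A factor exponential in $R$ remains however small $\gamma$ is.
- **Cautious reverse KL** (Section 4). Our main theorem replaces the two factors in (2) by $R$ and $e^{2\gamma R}$, and bounds the reverse KL as well. It also drops the assumption that $\Pi$ contains every LM induced by $\mathcal R$.
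- **Minimax optimality** (Section 5). We determine the minimax rate in each KL direction, jointly in $n$, $|\Pi|$, $\delta$, $R$, $\gamma$ and the coverage bound $C\ge1$, with no logarithmic gap.

For example, let $\gamma=1/R$ with $R\ge1$, so that rewards are of constant size. To reach a small error $\xi$, the existing objectives need order $Ce^{2R}\ln(|\Pi|/\delta)/\xi$ comparisons in the worst case. The optimal number is of order $CR^2\ln(|\Pi|/\delta)/\xi$.

## 2 Preliminaries

**Language models and data.** The prompt space $\mathcal X$ is countable, the response space $\mathcal A$ is finite, and prompts have law $\mathcal D$. An LM, or policy, is a map $\pi:\mathcal X\to\Delta(\mathcal A)$. We write $\mathbb E_\pi$ for expectation over $x\sim\mathcal D$ and $a\sim\pi(x)$. Divergences between LMs are averaged over $x\sim\mathcal D$, and

$$
J(\pi,\pi'):=\mathrm{KL}(\pi\Vert\pi')+\mathrm{KL}(\pi'\Vert\pi).
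$$

The data are $n$ independent triples $(x_i,a_i^+,a_i^-)$. To generate one, draw $x_i\sim\mathcal D$, draw two responses independently from a sampling policy $\mu(x_i)$, and order them according to (1). We write $\mathrm{KL}_n$ and $J_n$ when the average is over $x_1,\dots,x_n$.

**Theoretical setup.** For a reward $r:\mathcal X\times\mathcal A\to\mathbb R$, let $\bar r(x,a):=r(x,a)-\mathbb E_{b\sim\mu(x)}r(x,b)$. An LM induces the reward $r_\pi:=\gamma\ln\pi$, and a reward induces the LM proportional to $e^{r/\gamma}$. Put $r_*:=r_{\pi^*}$ and $\Delta\bar r:=\bar r-\bar r_*$.

The learner has a finite policy class $\Pi$ and a finite reward class $\mathcal R$. In the *single-class setting*, $\mathcal R=\{r_\pi:\pi\in\Pi\}$. The following conditions are those used in [1].

**Assumption 1 (Realizability).** (a) Some $r\in\mathcal R$ has $\bar r=\bar r_*$. (b) $\pi^*\in\Pi$.

**Assumption 2 (Boundedness).** We have $|\bar r|\le B:=\gamma R$ for every $r\in\mathcal R$ and for every $r=r_\pi$ with $\pi\in\Pi$.

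**Definition 3 (Generalized coverage [1, 8, 9]).** Let $C_{\mathcal R}(\pi)$ be the smallest $C\ge0$ such that

$$
\mathbb E_\pi[\Delta\bar r^2]\le C\,\mathbb E_\mu[\Delta\bar r^2]\qquad\text{for all } r\in\mathcal R,
$$

or $\infty$ if there is none. Write $C_{\mathcal R}:=C_{\mathcal R}(\pi^*)$. In the single-class setting we call this number $C_\Pi$.

**The rate function.** Our bounds use $\phi(u):=\min\{u^2,|u|\}$ and

$$
\varepsilon_N:=\frac{\ln(4N/\delta)}{n},\qquad s(C,N):=\min\Big\{R,\ \frac{\sqrt C}{\gamma}\operatorname{arsinh}\big(\sqrt{\varepsilon_N}\cosh(\gamma R)\big)\Big\}. \tag{3}
$$

In particular, $\phi(s)\le s^2\le Ce^{2\gamma R}\varepsilon_N/\gamma^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide **universal constants only**. Proofs are in Appendix C.

## 3 Maximum Likelihood Approach

With $\sigma(u)=1/(1+e^{-u})$, the negative log-likelihood of a reward is

$$
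\mathcal L(r):=-\frac1n\sum_{i=1}^n\ln\sigma\big(r(x_i,a_i^+)-r(x_i,a_i^-)\big).
$$

Let $\hat r$ minimize $\mathcal L$ over $\mathcal R$, and let $\tilde\pi\propto e^{\hat r/\gamma}$. The theorems of [1] concern three estimators, each without regularization toward a reference policy:

- PMLE minimizes $\mathcal L(r_\pi)$ over $\Pi$.
- Distillation minimizes the KL divergence between the label distributions of $\tilde\pi$ and $\pi$, summed over the observed pairs.
- RKL minimizes $\mathrm{KL}_n(\pi\Vert\tilde\pi)$.

In the single-class setting the last two objectives have minimum zero. Their minimizers therefore assign the same probabilities as $\tilde\pi$ to all observed labels, and are themselves PMLE solutions. A statement about every PMLE solution thus covers all three methods.

**Convergence guarantee.** Define

$$
\Psi:=\frac{e^{2R}-1-2R}{4R^2}\asymp\frac{e^{2R}}{(1+R)^2}.
$$

**Theorem 4.** *Consider the single-class setting.*

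*(i) Under Assumptions 1 and 2, with probability at least $1-\delta$, every PMLE solution satisfies*

$$
\mathrm{KL}(\pi^*\Vert\hat\pi)\lesssim\ln\big(1+\Psi\,s(C_\Pi,|\Pi|)^2\big).
$$

*(ii) Let $n\ge1$, $N\ge2$, $C\ge1$, $R,\gamma>0$ and $0<\delta\le1/128$. There is an instance satisfying Assumptions 1 and 2, with $|\Pi|=N$ and $C_\Pi\le C$, on which, with probability greater than $\delta$, every PMLE solution satisfies*

$$
\mathrm{KL}(\pi^*\Vert\hat\pi)\gtrsim\ln\big(1+\Psi\,s(C,N)^2\big).
$$

**Where does the exponential come from?** Suppose $\pi^*$ gives a tiny probability $w$ to a set of responses, and a rival LM raises their logits by $2R$. Coverage charges the rival only $4R^2w$ in squared logit error. The rival moves about $we^{2R}$ of its mass onto the set, and the forward KL pays for that mass. If $\mu$ does not sample the set, the likelihood cannot see the change.

## 4 Cautious Reverse KL Approach

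The rival above can be recognized without labels, because on its own responses it disagrees strongly with another reward model that fits the data. We penalize this disagreement.

**Disagreement penalty.** The plausible rewards form the confidence set

$$
V:=\{r\in\mathcal R:\mathcal L(r)\le\mathcal L(\hat r)+2\varepsilon_{|\mathcal R|}\}.
$$

We center a function $h$ at the $i$-th observed pair by setting

$$
h^{(i)}(a):=\gamma^{-1}\Big(h(x_i,a)-\tfrac12h(x_i,a_i^+)-\tfrac12h(x_i,a_i^-)\Big).
$$

With $H$ the Shannon entropy, define

$$
U(\pi):=\max_{r\in V}\frac1n\sum_{i=1}^n\mathbb E_{a\sim\pi(x_i)}\,\phi\big((\hat r-r)^{(i)}(a)\big),
$$

$$
F(\pi):=\frac1n\sum_{i=1}^n\Big(-\gamma^{-1}\mathbb E_{a\sim\pi(x_i)}\hat r(x_i,a)-H(\pi(x_i))\Big)+2U(\pi). \tag{4}
$$

Without its last term, $F$ is the RKL objective up to an additive constant.

Minimizing $F$ controls the reverse KL. To control the forward KL equally well over a nonconvex class, we ask the output to beat each competitor by a margin that grows with their divergence. The **cautious RKL** estimate is

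$$
\hat\pi\in\operatorname*{arg\,min}_{\pi\in\Pi}G(\pi),\qquad G(\pi):=\max_{\pi'\in\Pi}\Big\{F(\pi)-F(\pi')+\tfrac12\mathrm{KL}_n(\pi'\Vert\pi)\Big\}. \tag{5}
$$

It does not use $R$, $C_{\mathcal R}$, $\mu$ or $\mathcal D$. Like RKL, it never normalizes $e^{r/\gamma}$ for $r\in\mathcal R$.

**Convergence guarantee.** The following is our main result.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $C=\max\{1,C_{\mathcal R}\}$. With probability at least $1-\delta$, the estimate (5) satisfies*

$$
\begin{aligned}
\mathrm{KL}(\pi^*\Vert\hat\pi)+\mathrm{KL}(\hat\pi\Vert\pi^*)&\lesssim\phi(R)\,\varepsilon_{|\Pi|}+\phi\big(s(C,|\mathcal R|)\big)\\
&\le R\,\frac{\ln(4|\Pi|/\delta)}{n}+e^{2\gamma R}\,\frac{C}{\gamma^2}\cdot\frac{\ln(4|\mathcal R|/\delta)}{n}.
\end{aligned}\tag{6}
$$

*In the single-class setting, the bound is $J(\pi^*,\hat\pi)\lesssim\phi(s(C,|\Pi|))$.*

**Why does the penalty help?** Coverage controls the reward error under $\pi^*$, and $U$ controls the same error under the candidate policy. By Lemma 11, these two quantities suffice, so no density ratio between the policies is needed. Since $\phi$ is quadratic near zero, the target pays a penalty of order $1/n$. Since the maximum in $U$ lies outside the expectation, Definition 3 is enough to bound that penalty.

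**Noisy labels.** The remaining factor $e^{2\gamma R}$ is caused by nearly deterministic labels. If the true labels stay noisy, the same estimator has polynomial dependence on $R$ for every $\gamma$.

**Proposition 6.** *In Theorem 5, suppose also that $|r_*(x,a)-r_*(x,b)|\le2B_*$ whenever $a,b$ lie in the support of $\mu(x)$. With probability at least $1-\delta$,*

$$
J(\pi^*,\hat\pi)\lesssim\phi(R)\,\varepsilon_{|\Pi|}+C\cosh^2(B_*)\,(R+\gamma^{-1})^2\,\varepsilon_{|\mathcal R|}.
$$

**Targets that are unrealizable or poorly covered.** The plain minimizer of $F$ competes with each policy in $\Pi$ at that policy's own coverage.

**Proposition 7.** *Let Assumptions 1(a) and 2 hold, and let $\check\pi$ minimize $F$ over $\Pi$. With probability at least $1-\delta$,*

$$
\mathrm{KL}(\check\pi\Vert\pi^*)\lesssim\min_{\pi\in\Pi}\Big\{\mathrm{KL}(\pi\Vert\pi^*)+\phi\big(s(\max\{1,C_{\mathcal R}(\pi)\},|\mathcal R|)\big)\Big\}+\phi(R)\,\varepsilon_{|\Pi|}.
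$$

*Moreover, $\mathrm{KL}(\pi^*\Vert\check\pi)\le(1+4R)\,\mathrm{KL}(\check\pi\Vert\pi^*)$.*

## 5 Minimax Optimality

We now allow any estimator. It may be randomized, may output an LM outside $\Pi$, and may know everything except which member of $\Pi$ is the target.

**Theorem 8.** *Let $n\ge1$, $N\ge2$, $C\ge1$, $R,\gamma>0$ and $0<\delta\le1/4$, and put $s=s(C,N)$. There is a single-class problem with $|\Pi|=N$ that satisfies Assumption 2 and has $C_\Pi\le C$ for every choice of $\pi^*\in\Pi$, with the following property. For any estimator $\hat\pi$, each statement below holds with probability greater than $\delta$ for some $\pi^*\in\Pi$:*

*(i) $\mathrm{KL}(\hat\pi\Vert\pi^*)\gtrsim\phi(s)$;*

*(ii) $\mathrm{KL}(\pi^*\Vert\hat\pi)\gtrsim\phi(s)$, provided the estimator takes values in $\Pi$;*

*(iii) $\mathrm{KL}(\pi^*\Vert\hat\pi)\gtrsim\min\{\phi(s),\ln N\}$.*

**The minimax rate.** Theorem 5 matches (i) and (ii). The uniform mixture of $\Pi$ has forward KL at most $\ln N$, so using it when $\ln N<\phi(s)$ matches (iii). Hence the smallest error that can be guaranteed with probability $1-\delta$ is of order

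$$
\phi(s)\quad\text{in reverse KL},\qquad\qquad\min\{\phi(s),\ln N\}\quad\text{in forward KL}.
$$

**Sample complexity.** Let $\gamma\le1\le R$, and let $\xi$ be below a small universal constant. The number of comparisons necessary and sufficient for error $\xi$, in either direction, is

$$
n\asymp\frac{Ce^{2\gamma R}}{\gamma^2}\cdot\frac{\ln(N/\delta)}{\xi}.
$$

For $\delta\le1/128$, Theorem 4 shows that PMLE, distillation and RKL need a factor $\Theta(e^{2R}/R^2)$ more to reach forward KL error $\xi$ in the worst case.

## 6 Conclusion

In the framework of [1], the unavoidable exponential is $e^{2\gamma R}$, and it comes from nearly deterministic labels. The further factor $e^{2R}/(1+R)^2$ is a cost of maximum likelihood, which a disagreement penalty removes.

These results are statistical. We have not tested (5) empirically, and we do not claim that it can be solved efficiently for neural policies. The lower bounds are worst-case over classes and over prompt and response spaces, so additional structure may permit better rates.

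## References

[1] J. Yun, J. Kim, J. Park, J. Kim, J. J. Ryu, J. Cho, K.-S. Jun. Beyond RLHF: A unified theoretical framework of alignment. arXiv:2506.01523.

[2] P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, D. Amodei. Deep reinforcement learning from human preferences. NeurIPS, 2017.

[3] R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.

[4] R. A. Bradley, M. E. Terry. Rank analysis of incomplete block designs: I. Biometrika, 1952.

[5] J. Kim, J. Yun, J. D. Lee, K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.

[6] Q. Zhao, K. Ji, H. Zhao, T. Zhang, Q. Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. ICLR, 2026. arXiv:2502.06051.

[7] K. Ji, Q. Di, H. Zhao, Q. Zhao, Q. Gu. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141.

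[8] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.

[9] A. Agarwal, C. Dann, T. V. Marinov. Design considerations in offline preference-based RL. arXiv:2502.06861.

[10] H. Zhao, C. Ye, Q. Gu, T. Zhang. Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625.

[11] D. Wu, C. Shi, J. Yang, C. Shen. Greedy sampling is provably efficient for RLHF. NeurIPS, 2025.

[12] Y. Hao, G. Jiang, S. Qiu. Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839.

[13] A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.

[14] Q. Zhao, K. Ji, H. Zhao, Q. Gu. Fast rates for offline contextual bandits with forward-KL regularization under single-policy concentrability. arXiv:2605.09214.

[15] W. Zhan, M. Uehara, N. Kallus, J. D. Lee, W. Sun. Provable offline preference-based reinforcement learning. ICLR, 2024.

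[16] T. Coste, U. Anwar, R. Kirk, D. Krueger. Reward model ensembles help mitigate overoptimization. ICLR, 2024.

[17] A. Fisch et al. Robust preference optimization through reward model distillation. TMLR, 2025.

[18] D. J. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. NeurIPS, 2021.

[19] J.-Y. Audibert, O. Catoni. Robust linear least squares regression. Annals of Statistics, 2011.

[20] T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Annals of Statistics, 2006.

[21] I. Sason, S. Verdú. $f$-divergence inequalities. IEEE Transactions on Information Theory, 2016.

[22] S. Gerchinovitz, P. Ménard, G. Stoltz. Fano's inequality for random variables. Statistical Science, 2020.

[23] G. Chen, M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM Journal on Optimization, 1993.

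# Appendix

## A Related Work

**Alignment as distribution learning.** The model, the assumptions and the three baseline estimators are due to Yun et al. [1], whose analysis builds on Agarwal et al. [9]. They suggest reducing the dependence on $R$ through assumptions on a reference policy, and separately mention pessimism as a way to improve the coverage coefficient. Theorem 5 needs no reference policy. Kim et al. [5] prove an offline forward KL lower bound for a softmax family and study on-policy data collection. Their lower bound shows that coverage must appear, but does not determine the additional factor in $R$ and $\gamma$.

**Fast rates with KL regularization.** In this literature the suboptimality is a multiple of the reverse KL. Fast rates were proved under all-policy coverage in [10], and for greedy estimation, with a factor exponential in the inverse temperature, in [11].

The closest result is that of Zhao et al. [6], who also treat preference feedback. They subtract a pointwise bonus from the reward and pay a coefficient $D^2_{\pi^*}$, which we compare with $C_{\mathcal R}$ in Appendix B. Their lower bound already displays a transition between $n^{-1/2}$ and $n^{-1}$. Ji et al. [7] match both regimes up to logarithms for tabular bandits, and [12, 13] study Markov decision processes. In [14] the forward KL is a regularizer, whereas here it measures the estimation error.

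**Pessimism and disagreement.** Confidence sets of models are standard in offline learning [8, 15]. Coste et al. [16] penalize the variance of a reward ensemble, and Fisch et al. [17] distill pessimistically from a family of reward models. Our penalty belongs to this line of ideas. The comparison with competitors in (5) resembles min–max estimators in robust statistics [19].

**Proof techniques.** Lemma 11 is a change of measure through triangular discrimination, a tool used by Foster and Krishnamurthy [18]. The first step of Lemma 12 is the classical likelihood argument [20]. Comparisons such as Lemma 10(b) are known [21], and Lemma 13 uses the reduction to Bernoulli distributions behind Fano-type inequalities [22]. We prove each in the form needed.

## B Additional Remarks on Cautious RKL

**The role of the competitor.** The function $F$ is a negative entropy plus a convex function. Over a convex class, the three-point inequality [23] would give $F(\pi')-F(\check\pi)\ge\mathrm{KL}_n(\pi'\Vert\check\pi)$ at its minimizer $\check\pi$. Then $G(\check\pi)=0$, the least possible value. The maximum in (5) substitutes for this convexity. The proofs do not use this observation.

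**KL-regularized RLHF.** Fix a reference policy $\pi_0$ with full support. Redefine $r_\pi:=\gamma\ln(\pi/\pi_0)$, draw labels with probability $\sigma(r_*(x,a)-r_*(x,b))$, and replace $-H(\pi(x_i))$ in (4) by $\mathrm{KL}(\pi(x_i)\Vert\pi_0(x_i))$. The identity $\ln(\pi/\pi^*)=(r_\pi-r_*)/\gamma$ and the decomposition (11) below still hold. The proof of Theorem 5 is therefore unchanged.

Take rewards in $[0,1]$, and let $\Pi$ consist of the policies proportional to $\pi_0e^{r/\gamma}$ for $r\in\mathcal R$. With $C=\max\{1,C_{\mathcal R}\}$, the regularized suboptimality is

$$
\gamma\,\mathrm{KL}(\hat\pi\Vert\pi^*)\lesssim\min\Big\{C\varepsilon_{|\mathcal R|}/\gamma,\ \sqrt{C\varepsilon_{|\mathcal R|}}\Big\}.
$$

For comparison, the pointwise coefficient of [6], applied to the centered rewards, is

$$
D^2_{\pi^*}=\mathbb E_{\pi^*}\Big[\sup_{r,r'\in\mathcal R}\frac{(\bar r-\bar r')^2}{\mathbb E_\mu[(\bar r-\bar r')^2]}\Big]\ \ge\ C_{\mathcal R}.
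$$

The gap can be large. Take one prompt, let $\mu=\pi_0=\pi^*$ be uniform, and let $\mathcal R$ consist of zero and the indicators of single responses. Then $C_{\mathcal R}=1$, while $D^2_{\pi^*}\ge|\mathcal A|-1$.

## C Theoretical Guarantees

### C.1 Auxiliary Lemmas

We use the standard inequality $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\Vert q)$ and the elementary facts

$$
\phi(ku)\le k^2\phi(u)\quad(k\ge1),\qquad\mathbb E\,\phi(Z)\le\phi\big(\sqrt{\mathbb EZ^2}\big). \tag{7}
$$

The function $\operatorname{arsinh}$ is concave on $[0,\infty)$, and $\operatorname{arsinh}(\cosh B)\ge B$. Hence

$$
s(C,N)\ge R\sqrt{\min\{\varepsilon_N,1\}}\qquad\text{for }C\ge1. \tag{8}
$$

**Lemma 9.** *Let $\bar Z$ be the mean of $n$ independent copies of $Z\in[0,M]$. Each of the inequalities $\bar Z\le2\,\mathbb EZ+M\varepsilon$ and $\mathbb EZ\le2\bar Z+2M\varepsilon$ holds with probability at least $1-e^{-n\varepsilon}$.*

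*Proof.* On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Thus $\mathbb Ee^{n\bar Z/M}\le e^{2n\mathbb EZ/M}$ and $\mathbb Ee^{-n\bar Z/M}\le e^{-n\mathbb EZ/(2M)}$. Apply Markov's inequality. ∎

The next lemma applies to $p=\pi^*(x)$ and $q=\pi(x)$ for any $\pi\in\Pi$, with $g=\Delta\bar r_\pi(x,\cdot)/\gamma$.

**Lemma 10.** *Let $p,q$ be distributions with $q\propto pe^g$ and $|g|\le2R$. Then:*

*(a) $J(p,q)\le4\phi(R)$;*

*(b) $\mathrm{KL}(p\Vert q)\le(1+4R)\,\mathrm{KL}(q\Vert p)$;*

*(c) $\mathrm{KL}(p\Vert q)\le3\ln(1+\Psi\,\mathbb E_pg^2)$.*

*Proof.* (a) We have $J=\sum_a(q-p)g\le2R\|q-p\|_1$. Pinsker's inequality gives $\|q-p\|_1\le\min\{2,\sqrt J\}$. Hence $J\le\min\{4R,4R^2\}$.

(b) Put $f=\ln(p/q)$, so that $|f|\le4R$. Since $\mathbb E_qe^f=1$,

$$
\mathrm{KL}(p\Vert q)=\mathbb E_q\int_0^fue^u\,du,\qquad\mathrm{KL}(q\Vert p)=\mathbb E_q\int_0^f(e^u-1)\,du.
$$

Both integrands have the sign of $u$, and their ratio is $u/(1-e^{-u})\le1+\max\{u,0\}$.

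(c) Put $m=\mathbb E_pg$, $v=\mathbb E_pg^2$ and $Y=\Psi v$. The function $(e^u-1-u)/u^2=\int_0^1(1-\theta)e^{\theta u}d\theta$ is increasing, so

$$
\mathrm{KL}(p\Vert q)=\ln\mathbb E_pe^g-m\le\ln(1+m+Y)-m.
$$

The right side is at most $Y$, which proves the claim when $Y\le1$.

Considering the two signs of $m$ shows that the right side is also at most $\ln(1+Y)+\sqrt v$. Since $\sqrt v\le2R$, the same monotonicity gives $1+Y\ge e^{\sqrt v}-\sqrt v\ge e^{\sqrt v}/2$. When $Y>1$, this yields $\sqrt v\le\ln(1+Y)+\ln2\le2\ln(1+Y)$. ∎

**Lemma 11 (Change of measure).** *For positive distributions $p,q,p_*$ on $\mathcal A$, any function $g$ and any constant $c$,*

$$
\mathbb E_qg-\mathbb E_pg\le\tfrac12\mathrm{KL}(q\Vert p_*)+\tfrac12\mathrm{KL}(p\Vert p_*)+2\,\mathbb E_q\phi(g-c)+2\,\mathbb E_p\phi(g-c).
$$

*Proof.* Put $z=(q-p)/(q+p)\in[-1,1]$. The left side equals $\sum_a(p+q)z(g-c)$. For every real $y$, both $zy\le z^2/8+2y^2$ and $zy\le|y|$ hold. Therefore $zy\le z^2/8+2\phi(y)$. Apply this with $y=g-c$, and use

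$$
\sum_a(p+q)z^2\le2\|\sqrt q-\sqrt p\|_2^2\le4\|\sqrt q-\sqrt{p_*}\|_2^2+4\|\sqrt p-\sqrt{p_*}\|_2^2\le4\,\mathrm{KL}(q\Vert p_*)+4\,\mathrm{KL}(p\Vert p_*).\qquad∎
$$

The reward in Assumption 1(a) differs from $r_*$ by a function of $x$. Such a shift changes neither $\mathcal L$ nor $h^{(i)}$, so we identify the two when writing $r_*\in V$.

**Lemma 12 (Confidence set).** *Let Assumptions 1(a) and 2 hold. Put $\varepsilon=\varepsilon_{|\mathcal R|}$ and $t=\operatorname{arsinh}(\sqrt\varepsilon\cosh B)$. With probability at least $1-\delta/4$, we have $r_*\in V$ and*

$$
\mathbb E_\mu[\Delta\bar r^2]\le64t^2\qquad\text{for all }r\in V.
$$

*Under the hypothesis of Proposition 6, the same event gives $\mathbb E_\mu[\Delta\bar r^2]\le256(1+B)^2\cosh^2(B_*)\,\varepsilon$ for all $r\in V$.*

*Proof.* Fix $r\in\mathcal R$. For $x\sim\mathcal D$ and independent $a,b\sim\mu(x)$, let

$$
u=r_*(x,a)-r_*(x,b),\qquad v=r(x,a)-r(x,b),\qquad m=\frac{u+v}4,\qquad d=\frac{u-v}4.
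$$

Then $|m|,|d|\le B$ and $\mathbb Ed^2=\mathbb E_\mu[\Delta\bar r^2]/8$.

We have $\sigma(u)=e^{u/2}/(2\cosh(u/2))$ and $\cosh(u/2)\cosh(v/2)=\cosh^2m+\sinh^2d$. The affinity of the two label distributions is therefore

$$
\rho:=\sqrt{\sigma(u)\sigma(v)}+\sqrt{\sigma(-u)\sigma(-v)}=(1+z)^{-1/2},\qquad z:=\frac{\sinh^2d}{\cosh^2m}.
$$

By concavity and monotonicity in $z$, we get $1-\rho\ge\frac14\min\{z,1\}$.

Let $h_r=\mathbb E[1-\rho]$. Independence gives

$$
\mathbb E\exp\big(\tfrac n2(\mathcal L(r_*)-\mathcal L(r))\big)=(1-h_r)^n\le e^{-nh_r}.
$$

By Markov's inequality and a union bound, with probability at least $1-\delta/4$,

$$
\mathcal L(r)-\mathcal L(r_*)\ge2h_r-2\varepsilon\qquad\text{for all }r\in\mathcal R.
$$

Taking $r=\hat r$ shows that $r_*\in V$. Every $r\in V$ has $\mathcal L(r)\le\mathcal L(r_*)+2\varepsilon$. Hence $h_r\le2\varepsilon$, and so $\mathbb E\min\{z,1\}\le8\varepsilon$.

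For the first bound, note that $\min\{z,1\}\ge\sinh^2d/\cosh^2B$. The map $y\mapsto\sinh^2\sqrt y$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. Jensen's inequality gives $\sinh^2\sqrt{\mathbb Ed^2}\le8\varepsilon\cosh^2B$. By concavity of $\operatorname{arsinh}$, it follows that $\mathbb Ed^2\le8t^2$.

For the second bound, $\cosh m=\cosh(u/2-d)\le2\cosh B_*\cosh d$. Also $\tanh|d|\ge|d|/(1+|d|)$. Thus

$$
\min\{z,1\}\ge\frac{\tanh^2d}{4\cosh^2B_*}\ge\frac{d^2}{4(1+B)^2\cosh^2B_*}.
$$

Taking expectations finishes the proof. ∎

**A family of hard instances.** Both lower bounds use one construction. Fix $n$, $N\ge2$, $C\ge1$, $R$, $\gamma$ and $\delta\le1/4$, and set

$$
\varepsilon=\varepsilon_N,\qquad t=\operatorname{arsinh}(\sqrt\varepsilon\cosh B),\qquad\tau=\min\{B,t/4\},\qquad\lambda=s(C,N)/8.
$$

Then $\lambda\le R/8$ and $\gamma\lambda\le\sqrt C\,\tau/2$.

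Let $\mathcal A=\{0,1,\dots,K\}$, with $K\ge3$ chosen later. We define centered rewards $r_1,\dots,r_N$ bounded by $B$, and take $\pi_j\propto e^{r_j/\gamma}$. There are two kinds of prompts, each of total probability $1/2$.

- An *informative* prompt $x$ is uniform on $\{0,1\}^N$, and $\mu(x)$ is uniform on $\{0,1\}$. Writing $x[j]$ for the $j$-th coordinate, set
$$
r_j(x,0)=-r_j(x,1)=B-\tau x[j],\qquad r_j(x,a)=B\quad(a\ge2).
$$
- On a *silent* prompt $z$, the policy $\mu(z)$ is the point mass at $0$, and $r_j(z,0)=0$. The other rewards are chosen later. They do not affect the law of the data or the likelihood.

Suppose that $\pi^*=\pi_j$ and that

$$
\mathbb E_{a\sim\pi_j(z)}\big[(r_k-r_j)^2(z,a)\big]\le\gamma^2\lambda^2\qquad\text{for every silent }z\text{ and every }k. \tag{9}
$$

Then $C_\Pi\le C$. Indeed, for $k\ne j$ we have $\mathbb E_\mu[(r_k-r_j)^2]=\tau^2/4$. On informative prompts $\pi_j(\{0,1\}\mid x)\le1/2$, because at least two other responses have reward $B$. Hence

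$$
\mathbb E_{\pi_j}[(r_k-r_j)^2]\le\frac{\tau^2}8+\frac{\gamma^2\lambda^2}2\le\frac{C\tau^2}4.
$$

Let $P_j$ be the law of one observation when $\pi^*=\pi_j$.

**Lemma 13 (Short lists miss the target).** *Let $0\le m\le n$. Let $S\subseteq\{1,\dots,N\}$ be a possibly randomized function of $m$ observations, with $|S|<\sqrt N$ always. Then some $j$ satisfies $P_j^m(j\notin S)>\min\{32\delta,1/4\}$.*

*Proof.* Let $Q$ be the law of one observation when $\tau$ is replaced by $0$. The laws $P_j$ and $Q$ differ only in the label, and only when the prompt is informative, $x[j]=1$ and the two responses differ. This event has probability $1/8$. Using $\cosh B\le2\cosh(B-\tau)\cosh\tau$, we obtain

$$
J(P_j,Q)=\frac{2\tau}{8}\big(\sigma(2B)-\sigma(2B-2\tau)\big)=\frac{\tau\sinh\tau}{8\cosh B\cosh(B-\tau)}\le\frac{\sinh^2(2\tau)}{16\cosh^2B}\le\frac{\varepsilon}{64}.
$$

The last step uses $\sinh(2\tau)\le\sinh(t/2)\le\frac12\sinh t$.

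Put $\eta=\frac1N\sum_jP_j^m(j\notin S)$ and $\alpha=\frac1N\sum_jQ^m(j\in S)$. Since $|S|$ is an integer below $\sqrt N$, we have $\alpha\le\min\{1/2,N^{-1/2}\}$. Additivity over observations, data processing and joint convexity of $J$ give

$$
\frac{n\varepsilon}{64}\ge J\big(\mathrm{Bern}(1-\eta),\mathrm{Bern}(\alpha)\big)=(1-\eta-\alpha)\ln y,\qquad y:=\frac{(1-\eta)(1-\alpha)}{\eta\alpha}. \tag{10}
$$

Suppose that $\eta\le\min\{32\delta,1/4\}$, and read $y=\infty$ if $\eta\alpha=0$. Then $1-\eta-\alpha\ge1/4$ and $y\ge3$. Also $\eta^2\le8\delta$, so $y^2\ge9N/(64\eta^2)\ge9N/(512\delta)$. It follows that $y^7\ge3^5y^2>4N/\delta$. The right side of (10) then exceeds $n\varepsilon/28$, a contradiction. ∎

### C.2 Proofs for Section 3

*Proof of Theorem 4(i).* Work on the event of Lemma 12, and put $s=s(C_\Pi,|\Pi|)$. Every PMLE solution has $r_{\hat\pi}\in V$. For $g=\Delta\bar r_{\hat\pi}/\gamma$, boundedness and coverage give

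$$
\mathbb E_{\pi^*}g^2\le\min\{4R^2,\ 64C_\Pi t^2/\gamma^2\}\le64s^2.
$$

Apply Lemma 10(c) at each prompt, followed by Jensen's inequality:

$$
\mathrm{KL}(\pi^*\Vert\hat\pi)\le3\ln(1+64\Psi s^2)\le192\ln(1+\Psi s^2).\qquad∎
$$

*Proof of Theorem 4(ii).* Use the hard family with a single silent prompt $z$.

**Choice of the target.** Let $\hat\jmath$ be the smallest index maximizing the likelihood of the first $n-1$ observations. Since $\delta\le1/128$, Lemma 13 gives an index $j$ with $P_j^{n-1}(\hat\jmath\ne j)>32\delta$. Set $\pi^*=\pi_j$.

Condition on the first $n-1$ observations, with $\hat\jmath=k\ne j$. Consider the event that the last observation has an informative prompt with $x[j]=1$ and $x[k]=0$, and has $(a^+,a^-)=(0,1)$. Its probability is $\frac18\cdot\frac12\sigma(2B-2\tau)\ge\frac1{32}$. On this event the last observation is strictly more likely under $\pi_k$ than under $\pi_j$. Thus, with probability greater than $\delta$, the target is not a PMLE solution.

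**Choice of the silent rewards.** For a nonempty set $T\subseteq\{1,\dots,K\}$, define

$$
r_j(z,a)=-B\,\mathbf 1\{a\in T\},\qquad r_k(z,a)=B\,\mathbf 1\{a\in T\}\quad(k\ne j).
$$

The target gives $T$ the probability

$$
w=\frac{|T|e^{-R}}{|T|e^{-R}+K+1-|T|}.
$$

The ratio $|T|/(K+1-|T|)$ can be any positive rational. We can therefore choose $K\ge3$ and $T$ so that $\lambda^2/2\le4R^2w\le\lambda^2$. Then (9) holds, and $w\le1/256$.

**Cost of an error.** For $k\ne j$, we have $\mathrm{KL}(\pi_j(z)\Vert\pi_k(z))=f(2R)$, where $f(u)=\ln(1+w(e^u-1))-wu$. Compare this with $f_0(u)=\ln(1+w(e^u-1-u))$. Both vanish at zero. For $u>0$,

$$
\frac{f'(u)}{f_0'(u)}=(1-w)\,\frac{1+w(e^u-1-u)}{1+w(e^u-1)}\ge\frac{1-w}2\ge\frac14,
$$

where the first inequality uses $e^u\ge2u$. With $s=s(C,N)$, we conclude that

$$
\mathrm{KL}(\pi_j\Vert\pi_k)\ge\tfrac18\ln(1+4R^2w\Psi)\ge\tfrac18\ln(1+\Psi s^2/128)\ge2^{-10}\ln(1+\Psi s^2).\qquad∎
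$$

### C.3 Proofs for Section 4

We may assume that the relevant coverage coefficient is finite. Otherwise $s=R$, and the bounds follow from Lemma 10. We first prove a deterministic inequality and then bound the penalty of a covered policy.

**Lemma 14.** *If $r_*\in V$, then for all $\pi,\pi^\circ\in\Pi$,*

$$
F(\pi)-F(\pi^\circ)\ge\tfrac12\mathrm{KL}_n(\pi\Vert\pi^*)-\tfrac32\mathrm{KL}_n(\pi^\circ\Vert\pi^*)-4U(\pi^\circ).
$$

*Proof.* Put $g=(\hat r-r_*)/\gamma$. Since $r_*=\gamma\ln\pi^*$,

$$
F(\pi)=\mathrm{KL}_n(\pi\Vert\pi^*)-\frac1n\sum_i\mathbb E_{a\sim\pi(x_i)}g(x_i,a)+2U(\pi). \tag{11}
$$

Apply Lemma 11 with $q=\pi(x_i)$, $p=\pi^\circ(x_i)$, $p_*=\pi^*(x_i)$ and $c=\frac12g(x_i,a_i^+)+\frac12g(x_i,a_i^-)$. With this choice, $g(x_i,\cdot)-c=(\hat r-r_*)^{(i)}$. Averaging over $i$ and using $r_*\in V$ gives

$$
\frac1n\sum_i\big(\mathbb E_{\pi(x_i)}-\mathbb E_{\pi^\circ(x_i)}\big)g(x_i,\cdot)\le\tfrac12\mathrm{KL}_n(\pi\Vert\pi^*)+\tfrac12\mathrm{KL}_n(\pi^\circ\Vert\pi^*)+2U(\pi)+2U(\pi^\circ).
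$$

Substitute this into the difference of (11) at $\pi$ and at $\pi^\circ$. The terms in $U(\pi)$ cancel. ∎

**Lemma 15.** *Fix an LM $\pi^\circ$ and a finite $C\ge\max\{1,C_{\mathcal R}(\pi^\circ)\}$. Under Assumptions 1(a) and 2, with probability at least $1-\delta/2$, we have $r_*\in V$ and*

$$
U(\pi^\circ)\le832\,\phi\big(s(C,|\mathcal R|)\big).
$$

*Under the hypothesis of Proposition 6, the same event gives $U(\pi^\circ)\lesssim C\cosh^2(B_*)(R+\gamma^{-1})^2\varepsilon_{|\mathcal R|}$.*

*Proof.* Use $\varepsilon$ and $t$ from Lemma 12, and put $s=s(C,|\mathcal R|)$. For $r\in\mathcal R$, let

$$
W(r)=\frac1n\sum_i\mathbb E_{a\sim\pi^\circ(x_i)}\big[(r-r_*)^{(i)}(a)^2\big].
$$

Write $\hat r-r=(\hat r-r_*)-(r-r_*)$. Since $\hat r\in V$, the triangle inequality and (7) give

$$
U(\pi^\circ)\le\phi\Big(2\sqrt{\max_{r\in V}W(r)}\Big). \tag{12}
$$

For fixed $r$, the summands of $W(r)$ are i.i.d. and lie in $[0,16R^2]$. The average $\frac12\Delta\bar r(x_i,a_i^+)+\frac12\Delta\bar r(x_i,a_i^-)$ does not depend on the label. Given $x_i$, it therefore has mean zero and second moment $\frac12\mathbb E_{a\sim\mu(x_i)}\Delta\bar r(x_i,a)^2$. Hence

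$$
\mathbb EW(r)=\gamma^{-2}\Big(\mathbb E_{\pi^\circ}[\Delta\bar r^2]+\tfrac12\mathbb E_\mu[\Delta\bar r^2]\Big)\le\frac{3C}{2\gamma^2}\,\mathbb E_\mu[\Delta\bar r^2].
$$

By Lemma 9 and a union bound, with probability at least $1-\delta/4$,

$$
W(r)\le\frac{3C}{\gamma^2}\,\mathbb E_\mu[\Delta\bar r^2]+16R^2\varepsilon\qquad\text{for all }r\in\mathcal R. \tag{13}
$$

Intersect this event with that of Lemma 12, and let $r\in V$.

If $s=R$, then $W(r)\le16s^2$. If $s<R$, then $s=\sqrt C\,t/\gamma$, and (8) gives $\varepsilon<1$ and $R^2\varepsilon\le s^2$. In that case (13) gives $W(r)\le192s^2+16s^2=208s^2$. The first claim now follows from (12) and (7).

For the second claim, insert the second bound of Lemma 12 into (13), and use $\phi(u)\le u^2$ in (12). ∎

*Proof of Theorem 5 and Proposition 6.* Work on the event of Lemma 15 with $\pi^\circ=\pi^*$. Lemma 14 gives

$$
F(\pi)-F(\pi^*)\ge\tfrac12\mathrm{KL}_n(\pi\Vert\pi^*)-4U(\pi^*)\qquad\text{for all }\pi\in\Pi. \tag{14}
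$$

Applying (14) to each competitor in (5) shows that $G(\pi^*)\le4U(\pi^*)$. Choosing $\pi^*$ as the competitor of $\hat\pi$ and applying (14) again shows that

$$
G(\hat\pi)\ge F(\hat\pi)-F(\pi^*)+\tfrac12\mathrm{KL}_n(\pi^*\Vert\hat\pi)\ge\tfrac12J_n(\pi^*,\hat\pi)-4U(\pi^*).
$$

Since $G(\hat\pi)\le G(\pi^*)$, we obtain $J_n(\pi^*,\hat\pi)\le16U(\pi^*)$.

By Lemmas 9 and 10(a) and a union bound, with probability at least $1-\delta/4$,

$$
J(\pi^*,\pi)\le2J_n(\pi^*,\pi)+8\phi(R)\varepsilon_{|\Pi|}\qquad\text{for all }\pi\in\Pi.
$$

On both events,

$$
J(\pi^*,\hat\pi)\le32\,U(\pi^*)+8\phi(R)\varepsilon_{|\Pi|}.
$$

The two bounds of Lemma 15 give (6) and Proposition 6.

It remains to treat the single-class setting, where we put $s=s(C,|\Pi|)$. If $\varepsilon_{|\Pi|}\le1$, then (7) and (8) give $\phi(R)\varepsilon_{|\Pi|}\le\phi(R\sqrt{\varepsilon_{|\Pi|}})\le\phi(s)$. If $\varepsilon_{|\Pi|}>1$, then $s=R$, and Lemma 10(a) applies. ∎

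*Proof of Proposition 7.* Let $\pi^\circ$ attain the minimum in the statement. This policy does not depend on the data. On the event of Lemma 15, Lemma 14 and $F(\check\pi)\le F(\pi^\circ)$ give

$$
\mathrm{KL}_n(\check\pi\Vert\pi^*)\le3\,\mathrm{KL}_n(\pi^\circ\Vert\pi^*)+8U(\pi^\circ).
$$

By Lemmas 9 and 10(a), each of the following holds with probability at least $1-\delta/4$:

$$
\begin{aligned}
\mathrm{KL}_n(\pi^\circ\Vert\pi^*)&\le2\,\mathrm{KL}(\pi^\circ\Vert\pi^*)+4\phi(R)\varepsilon_{|\Pi|},\\
\mathrm{KL}(\pi\Vert\pi^*)&\le2\,\mathrm{KL}_n(\pi\Vert\pi^*)+8\phi(R)\varepsilon_{|\Pi|}\qquad\text{for all }\pi\in\Pi.
\end{aligned}
$$

Combining these inequalities with Lemma 15 proves the first claim. The second is Lemma 10(b). ∎

### C.4 Proofs for Section 5

*Proof of Theorem 8.* Use the hard family with $\theta=e^{\lambda/2}$ and $K=\lceil3\theta\rceil$. Let the silent prompt $z$ be uniform on $\{1,\dots,K\}^N$, and set

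$$
r_j(z,a)=\gamma\lambda\,\mathbf 1\{a=z[j]\}.
$$

These rewards are bounded by $B$, and (9) holds for every $j$. Recall from (7) that $\phi(\lambda)\ge\phi(s)/64$.

For each part, we show that any output $q$ has small loss for fewer than $\sqrt N$ targets. Lemma 13, applied to the list of those targets, then proves the claim, because $\min\{32\delta,1/4\}\ge\delta$.

**Separation.** Fix $j\ne k$. With probability $\frac12(1-1/K)\ge\frac13$, the prompt is silent and has $z[j]\ne z[k]$. On such a prompt, $p=\pi_j(z)$ and $p'=\pi_k(z)$ have affinity

$$
\rho=\sum_a\sqrt{p(a)p'(a)}=\frac{2\theta+K-1}{\theta^2+K}.
$$

We have $K-1\le3\theta$ and $(\theta-1)^2/\theta=4\sinh^2(\lambda/4)$. Together with $\ln\cosh u\ge\phi(u)/3$, these give

$$
\ln\frac1\rho\ge\ln\Big(1+\frac45\sinh^2\frac\lambda4\Big)\ge\frac85\ln\cosh\frac\lambda4\ge\frac{\phi(\lambda)}{30}. \tag{15}
$$

**Parts (i) and (ii).** For any distribution $\nu$ on $\mathcal A$,

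$$
\mathrm{KL}(\nu\Vert p)+\mathrm{KL}(\nu\Vert p')=2\,\mathrm{KL}\big(\nu\,\Vert\,\sqrt{pp'}/\rho\big)+2\ln(1/\rho)\ge2\ln(1/\rho).
$$

Averaging over prompts shows that every LM $q$ satisfies

$$
\mathrm{KL}(q\Vert\pi_j)+\mathrm{KL}(q\Vert\pi_k)\ge\phi(\lambda)/45.
$$

At most one index therefore has $\mathrm{KL}(q\Vert\pi_j)<\phi(\lambda)/90$, which proves (i). Taking $q=\pi_j$ gives $\mathrm{KL}(\pi_j\Vert\pi_k)\ge\phi(\lambda)/45$ for all $j\ne k$, which proves (ii).

**Part (iii).** Put $M=\min\{\phi(\lambda),\ln N\}$. Fix an LM $q$, and let $S=\{j:\mathrm{KL}(\pi_j\Vert q)<M/360\}$.

Suppose first that $M\le20$. For any distribution $\nu$, (15) gives

$$
\mathrm{KL}(p\Vert\nu)+\mathrm{KL}(p'\Vert\nu)\ge\tfrac12\|\sqrt p-\sqrt{p'}\|_2^2=1-\rho\ge1-e^{-M/30}\ge M/60.
$$

Hence $\mathrm{KL}(\pi_j\Vert q)+\mathrm{KL}(\pi_k\Vert q)\ge M/180$ for $j\ne k$, and so $|S|\le1$.

Now let $M>20$, and suppose that $|S|\ge\sqrt N$. Here $\lambda\ge M$, so $K\le e^\lambda$ and $\pi_j(z[j]\mid z)\ge1/2$. Data processing for the event $\{a=z[j]\}$ gives

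$$
\mathrm{KL}(\pi_j(z)\Vert q(z))\ge\frac12\ln\frac1{q(z[j]\mid z)}-\ln2.
$$

Let $\nu_z$ be the empirical distribution of $(z[j])_{j\in S}$. Gibbs' inequality and Jensen's inequality give

$$
\frac1{|S|}\sum_{j\in S}\ln\frac1{q(z[j]\mid z)}\ge H(\nu_z)\ge-\ln\sum_a\nu_z(a)^2.
$$

For uniform $z$,

$$
\mathbb E_z\sum_a\nu_z(a)^2\le\frac1{|S|}+\frac1K\le2e^{-M/2}.
$$

Silent prompts have probability $1/2$, so another application of Jensen's inequality yields

$$
\frac1{|S|}\sum_{j\in S}\mathrm{KL}(\pi_j\Vert q)\ge\frac12\Big(\frac M4-\frac32\ln2\Big)\ge\frac M{16}.
$$

This contradicts the definition of $S$. Thus $|S|<\sqrt N$ in both cases, which proves (iii). ∎
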